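\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}\ }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
\textbf{\Large Stable gamma oscillations of the modified theta model\\ at arbitrarily strong coupling:\\[3pt] the role of the tail of tonic currents}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
Gamma oscillations of the modified theta model of inhibitory neurons have been reported to exist only in a bounded range of the coupling strength $\mu$. We examine this conclusion for the Vlasov equation of the model, when the tonic currents have an even analytic density with a regular tail of the type $\exp(-k|I|^\alpha)$. If $\alpha\ge1/2$, then for every sufficiently large $\mu$ there is a periodic solution on which the ratio of the largest to the smallest synaptic conductance stays away from one. Among the states that depend analytically on the current in the sense of Ott and Antonsen, this solution is orbitally asymptotically stable and attracts every state with large initial conductance. Its period is $(1-\frac1{2\alpha})\tau\log\log\mu+O(1)$, where $\tau$ is the synaptic decay time. For $\alpha=1/2$ the period converges. The limit can be any positive number, in particular any period in the gamma band, even for a unimodal density of arbitrarily small variance. The exponent $1/2$ is sharp: if $\alpha<1/2$, the long-time ratio of the largest to the smallest conductance tends to one as $\mu\to\infty$, uniformly over all initial states.

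\section{Introduction}

Networks of inhibitory neurons are a principal source of the cortical gamma rhythm (30--80 Hz). A volley of spikes raises the synaptic conductance, and the next volley waits until the conductance has decayed. The modified theta model (MT model) \cite{Kotani,Akao} describes this mechanism with conductance-based synapses, and allows one to ask how the rhythm depends on the number of connections.

Kotani, Akao and Chiba \cite{KAC} studied this question for the Vlasov equation of the model, where the coupling strength $\mu$ is proportional to the mean degree. Their density $G$ of tonic currents is even, unimodal and meromorphic, and has small variance. From the generalized eigenvalues of the steady state they concluded that a stable oscillation exists only in a bounded range of $\mu$, and they confirmed this numerically for the Lorentzian density. A bounded range is also found for Lorentzian currents with current-based synapses \cite{DRM}. Gaussian and other densities have been treated by finite dimensional approximations and simulation \cite{KKN,PM}. Eigenvalues of a steady state, however, do not exclude oscillations far from it.

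In this study, we analyze the nonlinear equation for large $\mu$, when $G$ is even and analytic with a regular tail of the type $\exp(-k|I|^\alpha)$. For $\alpha\ge1/2$, which includes every Gaussian, it will be shown that an oscillation of large amplitude exists for all large $\mu$. It is stable among states that depend analytically on the current, and its period and amplitude are found to leading order. In particular, there is a density satisfying all the hypotheses of \cite{KAC} whose stable oscillation persists as $\mu\to\infty$ with frequency tending to 40 Hz. Thus no upper bound on the range of oscillation holds for that class of densities. For $\alpha<1/2$ we prove a global statement in the opposite direction: the relative amplitude of the conductance is eventually small for every solution. We neither use nor assert anything about the eigenvalues of the steady state.

The main difficulty is that the equation remains infinite dimensional and the oscillation is not small. We regard the current as the spectral parameter of a Sturm--Liouville problem in the time variable. Then the neurons that have fired are those above the first eigenvalue, and a volley is governed asymptotically by a three dimensional system. One volley amplifies perturbations much less than the subsequent inhibition damps them, and this makes a return map contract.

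In Sec.2, the model is rescaled and the assumptions are stated. In Sec.3, the firing rate is expressed by a Weyl function. In Sec.4, a single volley is analyzed. In Sec.5, the return map is constructed. In Sec.6, we prove the existence and stability of the oscillation (Theorem 6.1). In Sec.7, the case $\alpha<1/2$ is treated (Theorem 7.1). Examples are given in Sec.8.

\section{The modified theta model and its rescaling}

In the continuous limit of the MT model \cite{KAC}, a neuron with the tonic current $I$ and the synaptic conductance $g$ obey
\begin{equation}
\begin{aligned}
\dot\theta&=-g_L\cos\theta+c_1(1+\cos\theta)I+g\,\bigl(c_2(1+\cos\theta)-\sin\theta\bigr),\\
\dot g&=-g/\tau+\mu A(t).
\end{aligned}\label{model}
\end{equation}
The Vlasov equation states that the probability measure $P(t,d\theta,I)$ is transported by the first equation. A neuron fires when $\theta$ passes $\pi$, and $A(t)dt$ is the number of spikes in $dt$, averaged with respect to $P$ and $G(I)dI$. We allow any initial $P$ and any $g(0)\ge0$. Then $g$ may jump upward, and we take it right continuous. Throughout, we make two assumptions.

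\smallskip\noindent
(1) $g_L,c_1,\tau>0$ and $c_2<0$.

\noindent
(2) The probability density $G$ is positive, even around its mean $\eta$, and holomorphic in a region $|\im I|<\delta_0(1+|\re I|)$. For some $k,\alpha>0$,
\[
-G'(I)/G(I)\sim k\alpha I^{\alpha-1}\quad\text{uniformly in this region as }\re I\to+\infty .
\]

We measure time in units of $\tau$ and put $a=-\tau c_2g_L>0$ and
\[
u=\frac{\tau g_L}{2}\Bigl(\tan\frac\theta2-c_2\Bigr),\quad \gamma=\tau g+a,\quad
\lambda=\frac{\tau^2g_L}{4}\bigl(2c_1I+(c_2^2-1)g_L\bigr).
\]
Define $w$ by $w(\lambda)d\lambda=\tau\mu G(I)dI$. Then (\ref{model}) becomes
\begin{align}
\dot u&=u^2-\gamma u+\lambda,\label{ric}\\
d\gamma&=(a-\gamma)dt+dS,\label{syn}
\end{align}
where the input $S(t)$ is the mean number of spikes in $(0,t]$, integrated against $w(\lambda)d\lambda$. A spike is a passage of $u$ from $+\infty$ to $-\infty$. We call a neuron with parameter $\lambda$ the neuron $\lambda$.

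\head{Lemma 2.1} (i) $\gamma\ge a$, and $\gamma(s)\le e^{t-s}\gamma(t)$ for $s\le t$.

\noindent(ii) Suppose $\gamma\ge2r>0$ on an interval. If $\lambda\le r^2$, then $u$ does not cross $r$ upward, so that the neuron fires at most once there. For complex $|\lambda|\le r^2$, the disk $|u|\le r$ is forward invariant.

\noindent(iii) The passage from $u=0$ to $+\infty$ is impossible for $\lambda\le0$, and takes time at least $\pi/(2\sqrt\lambda)$ for $\lambda>0$. Hence a neuron fires at most $1+\sqrt{|\lambda|}$ times in unit time, and $\gamma(t)\le\gamma(s)+C\mu$ for $s\le t$.

\head{Proof} (i) follows from $dS\ge0$. For (ii), $\dot u\le0$ at $u=r$, and $\frac{d}{dt}|u|\le|u|^2-\gamma|u|+|\lambda|$. For (iii), $\dot u\le u^2+\lambda$ when $u\ge0$.\eop

Solutions exist for all initial data. Indeed, spikes are transversal crossings, so the integrated right hand side of (\ref{syn}) depends continuously on $\gamma\in L^1(0,1)$, $\gamma\ge a$. Its variation is bounded by (iii), and Schauder's theorem applies. Our statements hold for every solution, so uniqueness is not needed.

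Put $M(\lambda)=\int_\lambda^\infty w$ and $\kappa=k\,(2/(\tau^2g_Lc_1))^\alpha$. By the assumption (2), both $-w'/w$ and $w/M$ are asymptotic to $\kappa\alpha\lambda^{\alpha-1}$. We define two large parameters by
\begin{equation}
M(b^2)=1,\quad\beta=2\alpha\kappa b^{2\alpha},\qquad\text{so that}\quad
b\sim(\kappa^{-1}\log\mu)^{1/(2\alpha)},\quad\beta\sim2\alpha\log\mu.\label{scales}
\end{equation}
It will turn out that a volley starts at $\gamma\approx2b$ and raises $\gamma$ by an amount of order $\beta$. These two scales are comparable exactly when $\alpha=1/2$.

From now on $\mu$ is sufficiently large. Positive constants $C,c$ are independent of $\mu$ and of the solution, while $C_\mu,c_\mu$ may depend on $\mu$. The symbol $o(1)$ refers to $\mu\to\infty$ and is uniform over solutions. We have
\begin{equation}
w(\lambda)/M(\lambda)=(1+o(1))\,\beta/(2b^2)\qquad\text{for }\lambda=(1+o(1))b^2.\label{hazard}
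\end{equation}
For a small fixed $\vartheta>0$, consider the contours, oriented to the right,
\[
\Gamma_0=\{x+i\vartheta(1+|x|):x\in\mathbf R\},\qquad\Gamma(x)=\{x+(1+i\vartheta)r:r>0\}.
\]
Integrating $w'/w$, and using evenness for the left tail, we obtain
\begin{equation}
\begin{aligned}
|w(\lambda)|&\le C\mu\, e^{-c|\lambda|^\alpha}&&\text{between $\mathbf R$ and $\Gamma_0$},\\
|w(\lambda)|&\le w(x)\,e^{-c(|\lambda|^\alpha-x^\alpha)}&&\text{between $[x,\infty)$ and $\Gamma(x)$, for large $x$}.
\end{aligned}\label{wbound}
\end{equation}

\section{The firing rate and the Weyl function}

In this section $\gamma\ge a$ is a given locally bounded function. The substitution $u=-\dot\phi/\phi$ turns (\ref{ric}) into
\begin{equation}
-\frac{d}{dt}(\rho\dot\phi)=\lambda\rho\phi,\qquad\rho=\exp\int\gamma\,dt,\label{SL}
\end{equation}
and spikes become zeros of $\phi$. Let $v_s(t,\lambda)$ be the solution of (\ref{ric}) with $v_s(s,\lambda)=0$. Its poles $0<\Lambda_1(t)<\Lambda_2(t)<\cdots$ are the eigenvalues of (\ref{SL}) with $\dot\phi(s)=\phi(t)=0$. By Sturm's theorem, the neuron $\lambda$ started from $u(s)=0$ has fired at least $j$ times by time $t$ if and only if $\lambda\ge\Lambda_j(t)$. A population started in this way therefore delivers the input $\sum_jM(\Lambda_j(t))$. We denote its time derivative by $f_s(t)$.

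\head{Lemma 3.1} With $R_j=-\dot\Lambda_j>0$, we have
\begin{gather}
v_s(t,\lambda)=\sum_jR_j\Bigl(\frac1{\Lambda_j-\lambda}-\frac1{\Lambda_j}\Bigr),\qquad\sum_j\frac{R_j}{\Lambda_j^2}\le\frac1a,\label{exp}\\
f_s(t)=\sum_jw(\Lambda_j)R_j=\frac1\pi\im\int_\Gamma w(\lambda)v_s(t,\lambda)\,d\lambda\ \le\ \frac1a\sup_{\lambda\ge\Lambda_1}\lambda^2w(\lambda).\label{rate}
\end{gather}
Here $\Gamma$ is $\Gamma_0$, or $\Gamma(x)$ with large $x<\Lambda_1$. If $B(t)$ is the value of $v_s-R_1/(\Lambda_1-\lambda)$ at $\lambda=\Lambda_1$, then
\begin{equation}
\dot R_1=(2B-\gamma)R_1.\label{Rdot}
\end{equation}

\head{Proof} For $\im\lambda>0$, the function $Y=\im u/\im\lambda$ satisfies
\begin{equation}
\dot Y=(2\re u-\gamma)Y+1.\label{Y}
\end{equation}
Thus the meromorphic function $v_s(t,\cdot)$ maps the upper half plane to itself. It vanishes at $0$, and $-\sqrt{|\lambda|}\le v_s\le0$ for $\lambda<0$, so its Herglotz representation has no linear term. This gives the expansion with some $R_j>0$, and
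$\sum R_j\Lambda_j^{-2}=\partial_\lambda v_s(t,0)=\int_s^t\rho(r)\rho(t)^{-1}dr\le1/a$.
The poles of order two and one in (\ref{ric}) give $\dot\Lambda_j=-R_j$ and (\ref{Rdot}). The contour formula follows by applying the residue theorem to each term on $\Gamma\cup\overline\Gamma$.\eop

If $|\Lambda_j-\lambda|\ge\Lambda_j/H$ for all $j$, then (\ref{exp}) gives
\begin{equation}
|v_s|\le H|\lambda|/a,\qquad\im v_s/\im\lambda\le H^2/a.\label{H}
\end{equation}
On $\Gamma_0$ we can take $H=C$. The next lemma converts these bounds into loss of memory.

\head{Lemma 3.2} Let $\im\lambda>0$ and $Q,K\ge1$. If a solution of (\ref{ric}) satisfies $|u|\le Q$ and $0\le\im u/\im\lambda\le K$ on $[s,t]$, then
\[
\exp\int_s^t(2\re u-\gamma)\le5QK\,e^{-(t-s)/(3K)}.
\]

\head{Proof} By (\ref{Y}), $Z=Y+1/(4Q)$ satisfies $\dot Z\ge(2\re u-\gamma)Z+1/2$. Divide by $Z\in[1/(4Q),5K/4]$ and integrate.\eop

Solutions $u,\tilde u$ for two conductances $\gamma,\tilde\gamma$ satisfy
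\begin{equation}
\frac{d}{dt}(u-\tilde u)=\Bigl(u+\tilde u-\frac{\gamma+\tilde\gamma}2\Bigr)(u-\tilde u)-(\gamma-\tilde\gamma)\frac{u+\tilde u}2.\label{diff}
\end{equation}
Suppose that $\gamma$ is given on $(-\infty,t]$. By (\ref{H}), (\ref{diff}) and Lemma 3.2, the limit $U(t,\lambda)=\lim_{s\to-\infty}v_s(t,\lambda)$ exists locally uniformly in $\im\lambda>0$. It solves (\ref{ric}), and
\begin{gather}
f[\gamma](t):=\lim_{s\to-\infty}f_s(t)=\frac1\pi\im\int_{\Gamma_0}wU\,d\lambda,\label{fg}\\
|f[\gamma](t)-f[\tilde\gamma](t)|\le C_\mu\int_{-\infty}^te^{-c(t-s)}|\gamma-\tilde\gamma|\,ds.\label{fLip}
\end{gather}

We now consider other initial states. Following the analyticity assumption of Ott and Antonsen \cite{OA}, we call $P$ \emph{admissible} if each coefficient $z_j(I)=\int e^{ij\theta}P(d\theta,I)$, $j\ge1$, is the boundary value of a bounded holomorphic function on the upper half plane. The relation $z_j=z_1^j$ is not required. In particular, every distribution of phases that is independent of the current is admissible.

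Write $P_\lambda$ for the law of $u$. For $\im\lambda>0$, define $P_\lambda$ by averaging these probability measures with the Poisson kernel. Its Fourier coefficients are then the holomorphic extensions of the $z_j$. Let $\Phi_{s,t}(u_0,\lambda)$ be the flow of (\ref{ric}). For $\im\lambda\ge0$, it is a M\"obius map of $\overline{\mathbf H}=\{\im u\ge0\}\cup\{\infty\}$ into itself.

\head{Lemma 3.3} (i) Let $\lambda\in\Gamma_0$, $u_0\in\overline{\mathbf H}$, $0<h\le1$ and $Q=h^{-1}+|\lambda|+\sup_{[s,t]}\gamma$. For $t\ge s+h$,
\[
|\Phi_{s,t}(u_0,\lambda)-v_s(t,\lambda)|\le CQ^6\exp\Bigl(\frac12\int_{s+h}^t(2\re v_s-\gamma)\Bigr)\le CQ^7e^{-c(t-s)}.
\]
(ii) A state $P$ that is admissible at time $0$ remains admissible, and for $t>0$,
\begin{equation}
\frac{dS}{dt}=\frac1\pi\im\int_{\Gamma_0}w(\lambda)\int\Phi_{0,t}(u_0,\lambda)P_\lambda(du_0)\,d\lambda.\label{general}
\end{equation}

\head{Proof} (i) Let $\phi$ solve (\ref{SL}) with $\phi(t)=0$ and $\dot\phi(t)=1$, where $\rho(t)=1$. By Weyl's circle formula \cite[Ch.9]{CL}, $\Phi_{s,t}(\overline{\mathbf H},\lambda)$ is a disk of diameter $(\im\lambda\int_s^t\rho|\phi|^2)^{-1}$. For $0\le t-r\le c/Q$ we have $\rho(r)|\phi(r)|^2\ge c(t-r)^2$, so the diameter is at most $CQ^3$. The disk contains $v_s=O(|\lambda|)$, and hence $|\Phi|\le CQ^3$ from time $s+h$ on. Now apply (\ref{diff}) and Lemma 3.2 on $[s+h,t]$.

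(ii) Let $F$ be holomorphic near $\overline{\mathbf H}$. The series of $F\circ\Phi_{0,t}$ in powers of $e^{i\theta}$ converges geometrically, locally uniformly in $\im\lambda\ge0$. Therefore $\int F(\Phi_{0,t})\,dP_\lambda$ is a bounded holomorphic function of $\lambda$, and its boundary values are given by the same expression. Taking $F=e^{ij\theta}$ proves admissibility.

Next take $F_\epsilon(u)=u/(1-i\epsilon u)$. Near a spike at $t_*$ we have $u\sim1/(t_*-t)$. Thus for real $\lambda$, the measure
\[
\pi^{-1}\im F_\epsilon(u)\,dt=\pi^{-1}\epsilon u^2(1+\epsilon^2u^2)^{-1}dt
\]
converges on $t>0$ to the counting measure of spikes as $\epsilon\to+0$. Its mass on a bounded interval is bounded by a polynomial in $|\lambda|$, uniformly in $\epsilon\le1$. This follows from Lemma 2.1 (iii) and from $\dot u\ge u^2/2$ for $|u|\ge4(1+|\lambda|+\sup\gamma)$. Integrate against $w$ and $P$, move the path to $\Gamma_0$, and let $\epsilon\to0$ using $|F_\epsilon(u)|\le|u|$ on $\overline{\mathbf H}$ and (i).\eop

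\section{A single volley}

In Secs.4--6 we assume $\alpha\ge1/2$, so that $b\le C\beta$ and $\log\beta\le C\log b$. The volley will be described by the system
\begin{equation}
m'=nm,\qquad n'=-(m+2q)n,\qquad q'=-q^2+m(\varepsilon-q),\label{limit}
\end{equation}
with a parameter $\varepsilon\ge0$. The equilibrium $(m,n,q)=(0,1,0)$ has the eigenvalues $1,0,0$. By the unstable manifold theorem, exactly one orbit with $m>0$ converges to it exponentially in backward time, and this orbit depends continuously on $\varepsilon$.

\head{Lemma 4.1} Along this orbit, $n\to0$ and $m$ increases to a limit $m_\infty(\varepsilon)\in(0,1]$. The function $m_\infty$ is continuous, and $m_\infty(0)=1$.

\head{Proof} The unstable direction is $(1,-1-2\varepsilon,\varepsilon)$, and the interval $0\le q\le\varepsilon$ is forward invariant. For $\varepsilon=0$ the orbit lies in the invariant plane $q=0$. Thus $0\le q\le\varepsilon$, $n>0$ and $(m+n)'=-2qn\le0$, with equality if $\varepsilon=0$. Since $m$ increases, $n$ decays exponentially. Continuity follows because $m\le m_\infty\le m+n$ at every time.\eop

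Let $\varepsilon_0=\lim b/\beta$, which is $1/\kappa$ for $\alpha=1/2$ and $0$ for $\alpha>1/2$. Write $m_\infty=m_\infty(\varepsilon_0)$. Fix $0<c_0\le1/10$ with $8c_0\varepsilon_0<m_\infty$, and put
\[
\gamma_0=2b(1+c_0),\quad\gamma_1=2b(1+c_0/2),\quad\ell=c_0/4,\quad L=(\log b)^2/\beta.
\]
Then $e^{-\ell}\gamma_0\ge\gamma_1$ and $e^{2\ell}\gamma_0\le2b+m_\infty\beta/2$. We consider a population started from $u=0$ at time $0$, with a small forcing $e$:
\begin{equation}
\dot\gamma=a-\gamma+f_0+e,\qquad\gamma(0)=\gamma_0,\qquad|e(t)|\le1/\beta.\label{one}
\end{equation}
The inequality $\dot\gamma\ge-\gamma$ still holds. Write $v=v_0$, $\Lambda=\Lambda_1$ and $R=R_1$. Let $t_1$ be the time at which $M(\Lambda)=\beta^{-4}$, let $t_2=t_1+L$, and let $T_1$ be the first time $t\ge t_2$ at which $\gamma\le\gamma_1$.

\head{Proposition 4.2} These times are finite, and the following hold.

\noindent(i) $t_1=\log(1+c_0)+o(1)$, and $f_0\le C/\beta$ on $[0,t_1]$. If $t\le t_1$ and $\Lambda(t)\le b^2+b^{4/3}$, then $R(t)=(2+o(1))b^2$.

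\noindent(ii) On $[0,T_1]$, we have $\gamma\ge2b-Cb^{1/3}$, $\Lambda_2\ge b^2+cb^{4/3}$ and $M(\Lambda)\le(1+o(1))\beta$. On $[t_1-L,T_1]$, we have $\Lambda\le b^2+Cb\log^2b$, $R\le Cb^2$ and $B\le b+Cb^{2/3}$.

\noindent(iii) $\gamma(t_1)=2b+O(b^{1/3})$. Both $\gamma(t_2)$ and $\max_{[0,T_1]}\gamma$ are $2b+(m_\infty+o(1))\beta$. On $[t_2,T_1]$, we have $R\le e^{-c\log^2b}$ and $\dot\gamma=-\gamma+O(1)$.

\noindent(iv) The conductance returns to $\gamma_0$ at a time $T\in[t_2+2\ell,T_1-\ell]$, and
\begin{equation}
T=\log\Bigl(1+\frac{m_\infty\beta}{2b}\Bigr)+o(1),\qquad B(T)\le(1-c)b.\label{T}
\end{equation}

\head{Proof} \step{Step 1: before the volley} Define $\lambda_1$ by $M(\lambda_1)=\beta^{-4}$. By (\ref{hazard}), $b^2\le\lambda_1\le b^2+Cb\log b$. Until $t_1$, (\ref{rate}) gives $f_0\le Cb^2\beta^{-3}\le C/\beta$, and hence $\dot\gamma=-\gamma+O(1)$. By Lemma 2.1 (ii), $\gamma(t_1)\le2\sqrt{\lambda_1}$. On the other hand, once $\gamma\le2b-b^{1/3}$, the neuron $\lambda_1$ satisfies
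\[
\dot v\ge(v-b+b^{1/3}/2)^2+b^{4/3}/2
\]
and fires within time $Cb^{-2/3}$. This proves $\gamma(t_1)=2b+O(b^{1/3})$ and the formula for $t_1$.

Fix $t\le t_1$ with $\Lambda(t)\le b^2+b^{4/3}$. For the neuron $\lambda=\Lambda(t)$, put $\Psi(s)=\exp\int_0^s(\gamma-2v)$. Differentiating (\ref{ric}) gives $(\Psi\dot v)^{\cdot}=-\dot\gamma v\Psi$ and $(\Psi\partial_\lambda v)^{\cdot}=\Psi$. As $s\to t$, we have $\Psi\to0$ and $\dot v/\partial_\lambda v\to R(t)$. Using $2v\Psi=\gamma\Psi-\dot\Psi$ and integrating by parts, we obtain
\[
R(t)\int_0^t\Psi=\Lambda(t)-\int_0^t\dot\gamma v\Psi=\frac12\int_0^t(\gamma^2+O(b))\Psi+O(b^2).
\]
Here $\gamma$ decreases from $\gamma_0$ to $(2+o(1))b$. For any small fixed $\delta>0$, as long as $\gamma\ge2b(1+\delta)$ we have $v\le\sqrt{\Lambda(t)}$ and $\dot\Psi\ge\delta b\Psi$. Hence $\int\Psi\to\infty$, and the times with $\gamma\ge2b(1+2\delta)$ carry a fraction $o(1)$ of this integral. This proves (i).

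\step{Step 2: second spikes} By Step 1 and $\dot\gamma\ge-\gamma$, we have $\gamma\ge\gamma_-:=2b-C_0b^{1/3}$ on $[0,T_1]$ for some constant $C_0$. Consider the neuron $b^2+c'b^{4/3}$ with $0<c'\le1$. By (i), it does not fire before $t_1-c'b^{-2/3}$. To fire again it must climb from $0$ to $b$, and on this range
\[
\dot v\le(v-b)^2+(C_0+1)b^{4/3}.
\]
For small $c'$ the climb takes time at least $2c'b^{-2/3}$. Since $L=o(b^{-2/3})$, the neuron is below $b$ at time $t_2$. It cannot fire on $[t_2,T_1]$ by Lemma 2.1 (ii). Thus $\Lambda_2\ge b^2+c'b^{4/3}$. By (\ref{hazard}) and (\ref{exp}), it follows that
\begin{equation}
f_0=w(\Lambda)R+O(e^{-cb^{1/3}})\quad\text{on }[0,T_1].\label{first}
\end{equation}

\step{Step 3: the regular part} Put $\lambda_-=(b-C_0b^{1/3})^2$ and $y=v(\cdot,\lambda_-)$. The function $y$ stays between $0$ and the smaller root of $y^2-\gamma_-y+\lambda_-$. Hence $y\le b$ and $2y-\gamma\le-cb^{2/3}$. Since $\partial_\lambda v$ solves (\ref{Y}),
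\begin{equation}
\sum_j\frac{R_j}{(\Lambda_j-\lambda_-)^2}=\partial_\lambda v(t,\lambda_-)\le Cb^{-2/3}.\label{sum}
\end{equation}
On $[t_1-L,T_1]$, (i) and Lemma 2.1 (ii) give $\gamma_-^2/4\le\Lambda\le b^2+Cb\log^2b$. Thus $\Lambda-\lambda_-$ is of exact order $b^{4/3}$, and Step 2 gives $\Lambda_j-\Lambda\ge c(\Lambda_j-\lambda_-)$ for $j\ge2$. Now (\ref{sum}) yields $R\le Cb^2$ and
\begin{equation}
B-y=-\frac R{\Lambda-\lambda_-}+\sum_{j\ge2}\frac{R_j(\Lambda-\lambda_-)}{(\Lambda_j-\Lambda)(\Lambda_j-\lambda_-)}=O(b^{2/3}).\label{By}
\end{equation}
On $[t_1-b^{-2/3},t_1]$ we have $\gamma\le2b+Cb^{1/3}$, so that $\dot y\ge(b-y)^2-Cb^{4/3}$. Therefore $b-y(t_1)\le Cb^{2/3}$.

\step{Step 4: the volley} On $[t_1,t_2]$, use the time $\sigma=\beta(t-t_1)\in[0,\log^2b]$ and put
\[
m=M(\Lambda)/\beta,\quad n=R/(2b^2),\quad\varepsilon=b/\beta,\quad q=(b-y)/\beta\in[0,\varepsilon].
\]
Integrating (\ref{one}) with (\ref{first}) gives $\gamma=2b+(1+o(1))\beta m+O(b^{1/3})$. Then (\ref{hazard}), (\ref{Rdot}), (\ref{By}) and the equation for $y$ give
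\begin{align*}
m'&=(1+o(1))\,nm,\\
n'&=-\bigl((1+o(1))m+2q+O(b^{-1/3})\bigr)n,\\
q'&=-q^2+(1+o(1))m(\varepsilon-q)+O(b^{-2/3}).
\end{align*}
Initially $m=\beta^{-5}$, $n=1+o(1)$ and $q=O(b^{-1/3})$. As long as $n\ge1/2$, we have $m'\ge m/3$, and hence successively
\[
\textstyle\int m\,d\sigma\le3m,\qquad q\le Cm+O(b^{-1/3}),\qquad|\log n|\le Cm+o(1).
\]
For a small fixed $m_0>0$, these bounds therefore hold until $m=m_0$, which happens at a time $\sigma_0=O(\log b)$. Shift time by $\sigma_0$. The solutions are bounded on compact intervals because $n\le C$. Every subsequential limit solves (\ref{limit}) with $\varepsilon=\varepsilon_0$, and satisfies $m\le m_0e^{\sigma/3}$ and $|n-1|+q\le Cm$ for $\sigma\le0$. So the limit is the orbit of Lemma 4.1.

Consequently, for each small $\delta>0$, we have $|m-m_\infty|\le\delta$ and $n\le\delta$ at some fixed time after $\sigma_0$. From then until $t_2$ we have $n'\le-m_\infty n/2$, so that $\log m$ gains at most $C\delta$. Thus $m=m_\infty+o(1)$ and $R\le e^{-c\log^2b}$ at $t_2$.

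\step{Step 5: after the volley} On $[t_2,T_1]$, (\ref{Rdot}) and (\ref{By}) give $\dot R\le-cbR$. Hence $\Lambda$ changes by at most $e^{-c\log^2b}$ and $f_0=o(1)$. This completes (ii) and (iii). The assertions on $T$ follow from the choice of $\ell$ and from $T=t_2+\log(\gamma(t_2)/\gamma_0)+o(1)$. Finally, $y\le b$ and $\dot y\le y^2-\gamma_0y+b^2$ on $[T-\ell,T]$. Thus $y(T)\le(1-c)b$, and (\ref{By}) gives the bound on $B(T)$.\eop

\section{Stability analysis 1 (return map)}

We first bound the amplification of a perturbation by one volley.

\head{Proposition 5.1} Let $\gamma,\tilde\gamma$ solve (\ref{one}) with forcings $e,\tilde e$. Then
\[
\sup|\gamma-\tilde\gamma|\le e^{C\log^6b}\sup|e-\tilde e|,
\]
where both suprema are taken over $[0,\min(T_1,\tilde T_1)]$.

\head{Proof} The interval has length $O(\log b)$. Put $D(t)=\sup_{[0,t]}|\gamma-\tilde\gamma|$ and $\epsilon=\sup|e-\tilde e|$. Solving (\ref{one}) and integrating by parts gives
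\begin{equation}
D(t)\le\epsilon+2\sup_{[0,t]}\sum_j|M(\Lambda_j)-M(\tilde\Lambda_j)|.\label{D}
\end{equation}
The min-max principle for the quotient $\int\rho\dot\phi^2/\int\rho\phi^2$ gives $|\log(\Lambda_j/\tilde\Lambda_j)|\le\int_0^tD$. Also $\Lambda_j\ge(\pi j/2t)^2$ by Lemma 2.1 (iii), and $\lambda^2w(\lambda)\le e^{-cb^{1/3}}$ for $\lambda\ge\min(\Lambda_2,\tilde\Lambda_2)$. Hence the terms with $j\ge2$ sum to at most $\int_0^tD$.

The term $j=1$ has the same bound up to $t_0=\min(t_1,\tilde t_1)$, since $\lambda w(\lambda)\le C\beta^{-3}$ for $\lambda\ge\lambda_1$. By Gronwall's inequality, $D(t_0)\le C\epsilon\le C/\beta$. Then $|\Lambda-\tilde\Lambda|\le Cb^2/\beta$ at $t_0$, and Proposition 4.2 (i) gives $|t_1-\tilde t_1|\le C/\beta\le L$. Put $t_3=\max(t_2,\tilde t_2)$, so that $t_3\le t_0+2L$.

Let $t>t_0$, and suppose by symmetry that $\lambda:=\tilde\Lambda(t)<\Lambda(t)$. The function $\xi(s)=\tilde v(s,\lambda)$ is positive on $(0,t)$ and blows up at $t$. Define $x(s)\in(0,\Lambda(s))$ by $v(s,x(s))=\xi(s)$. Then $x(+0)=\lambda$, $x(t-0)=\Lambda(t)$, and
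\begin{equation}
\dot x=\frac{(\gamma-\tilde\gamma)\xi-(x-\lambda)}{Y},\qquad Y=\partial_\lambda v(s,x(s)).\label{x}
\end{equation}
By (\ref{exp}), $v(s,\cdot)$ is convex on $[0,\Lambda(s))$, so $\xi/Y\le x$. It follows that $x(t_0)-\lambda\le Cb^2D(t_0)$. The expansion also gives $\xi-B\le R/(\Lambda-x)$ and $Y\ge R/(\Lambda-x)^2$. Thus
\begin{equation}
\xi/Y\le R\,\xi/(\xi-B)^2\qquad\text{whenever }\xi>B.\label{kernel}
\end{equation}

We bound $\xi$ from below, using the fact that it blows up. After $t_3$ it cannot cross $\tilde\gamma/2$ upward, because at that level $\dot\xi=\lambda-\tilde\gamma^2/4<-\tilde\gamma/2\le\dot{\tilde\gamma}/2$. Hence $\xi>\tilde\gamma/2\ge\gamma_1/2$ on $[t_3,t)$, and (\ref{kernel}) gives $\xi/Y\le e^{-c\log^2b}$ there. It also follows that $W=\xi-b$ is at least $c\beta$ at the time $\min(t,t_3)$. Before that time,
\[
\dot W\le W^2+Cb^{1/3}|W|+Cb^{4/3},
\]
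and the right hand side is at most $2W^2$ for $W\ge1/(5L)$. If $W\le1/(5L)$ at some time in $[t_0,\min(t,t_3)]$, then $W\le1/L=o(\beta)$ during the next $2L$, a contradiction. So $W\ge1/(5L)$ and $\xi-B\ge W/2$ on this interval, where (\ref{kernel}) now gives
\[
\xi/Y\le Cb^2(bL^2+L)\le Cb^2(\log b)^4/\beta.
\]

Integrate (\ref{x}) over the times at which $x\ge\lambda$, and use $w\le C\beta^2/b^2$ between $\tilde\Lambda(t)$ and $\Lambda(t)$. Then (\ref{D}) becomes
\[
D(t)\le C\beta^2\epsilon+C\int_0^t\bigl(1+\beta(\log b)^4\mathbf 1_{[t_0,t_3]}(s)\bigr)D(s)\,ds.
\]
Since $\beta(t_3-t_0)\le2\log^2b$, Gronwall's inequality proves the proposition.\eop

Next we restore the memory of earlier volleys. Define $x_j$ by $M(x_j)=j\beta$ for $j=2,3,4,5$. Then $x_5<x_4<x_3<x_2<b^2$, and by (\ref{hazard}) consecutive $x_j$ differ by amounts of exact order $b^2/\beta$. Put $\nu=\beta^{-3}$. Let $X$ be the set of histories $\gamma$ on $(-\infty,0]$ with the following properties.

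\smallskip\noindent
(X1) $\gamma\ge a$ and $\int_{-\infty}^0e^{\nu t}|d\gamma|\le\beta^5$.

\noindent
(X2) $\gamma_0\le\gamma(t)\le\gamma_0e^{-t}$ for $-\ell\le t\le0$.

\noindent
(X3) For all $s<0$, $v_s(\cdot,x_4)$ has no spike on $[s,0]$, and $v_s(0,x_4)\le b$.

\smallskip\noindent
We use the norm $\|\gamma\|=\int_{-\infty}^0e^{\nu t}|\gamma|\,dt$. The set $X$ contains the constant $\gamma_0$. It is complete, because variation is lower semicontinuous and (X3) is a closed inequality for the lifted phase. We continue a history to $t>0$ by
\begin{equation}
\dot\gamma=a-\gamma+f[\gamma]+e,\qquad|e(t)|\le1/(2\beta).\label{FDE}
\end{equation}
By (\ref{fLip}), this equation has a unique solution as long as $\gamma\ge a$. It has the form (\ref{one}) with the forcing $E+e$, where $E=f[\gamma]-f_0$.

\head{Lemma 5.2} For a history in $X$, we have $|E|\le e^{-cb}$ on $[0,T_1]$, so that Proposition 4.2 applies. The new history $\gamma(T+\cdot)$ belongs to $X$. For two histories, on $[0,\min(T_1,\tilde T_1)]$,
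\[
|E-\tilde E|\le e^{-cb}\Delta,\qquad\Delta:=\|\gamma-\tilde\gamma\|+\sup_{[0,\min(T_1,\tilde T_1)]}|\gamma-\tilde\gamma|.
\]

\head{Proof} We work up to the first time $t^*$ at which $\Lambda=x_2$ or $\gamma=b$. On $[-\ell,\ell]$ we have $\gamma\ge\gamma_1$. For $s\le0$, both $v_s(\cdot,x_4)$ and $v_0(\cdot,x_3)$ lie in $[0,b]$ on $[0,\ell]$. While their difference $z$ is nonnegative, it satisfies $\dot z\le-c_0bz-(x_3-x_4)$. So $z(\ell)<0$, and by comparison
\begin{equation}
0\le v_s(t,x_4)\le v_0(t,x_3)<\infty\qquad(\ell\le t\le t^*,\ s\le t).\label{comp}
\end{equation}
The case $s>0$ is a direct comparison. Hence all poles of all $v_s(t,\cdot)$, $s<t\le t^*$, exceed $x_4$.

We may therefore use the contour $\Gamma(x_5)$ in (\ref{rate}) and (\ref{fg}). On it $|w|\le\beta^C$, and (\ref{H}) holds with $H=C\beta$. Lemma 3.2 applies to $v_s$ and $U$ with $Q=C\beta|\lambda|$ and $K=C\beta^2$, and $1/(3K)\ge\nu$. By (\ref{diff}),
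\begin{equation}
U(t)-v_s(t)=U(s)e^Z,\qquad Z=\int_s^t(U+v_s-\gamma),\qquad|e^Z|\le\beta^C|\lambda|.\label{Z}
\end{equation}

Let $s\in\{-\ell,0\}$ and $t\ge s+\ell$, and put $x_+=b^2(1+c_0/4)^2$. If $|\lambda|\le x_+$, then Lemma 2.1 (ii) gives $2\re v_s-\gamma\le-c_0b/2$ on $[s,s+\ell]$. This improves the bound in (\ref{Z}) to $|e^Z|\le e^{-cb}$. On the part $|\lambda|\ge x_+$ of the contour, (\ref{wbound}) shows that the integral of $|w|$ times a fixed power of $|\lambda|$ is at most $e^{-c\beta}$. Thus $|f[\gamma]-f_s|\le e^{-cb}$.

For $t\ge\ell$ this is the bound on $E$. For $0\le t\le\ell$, write $E=(f[\gamma]-f_{-\ell})+f_{-\ell}-f_0$. The poles in the last two terms are at least $\gamma_1^2/4$. These terms are therefore integrals over $\Gamma(x_+)$ with $H=C$, and they are at most $e^{-c\beta}$.

Now apply Proposition 4.2, extending the forcing by zero after $t^*$ if necessary. Its part (ii) shows that $t^*>T_1$.

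For two histories, (\ref{diff}) and Lemma 3.2 bound $|U-\tilde U|$, $|v_s-\tilde v_s|$ and $|Z-\tilde Z|$ by $\beta^C|\lambda|^2\Delta$ on the same contours, for $-\ell\le t\le\min(T_1,\tilde T_1)$. Since $|e^Z-e^{\tilde Z}|\le\max(|e^Z|,|e^{\tilde Z}|)|Z-\tilde Z|$, the small factors found above remain in the differences. This proves the bound on $E-\tilde E$.

It remains to check the new history. The variation of $\gamma$ on $[0,T]$ is $O(\beta\log b)$, and $e^{-\nu\ell}\beta^5+O(\beta\log b)<\beta^5$. This gives (X1). Proposition 4.2 (iii) and (iv) give (X2). Finally, (X3) follows from (\ref{comp}) and
\begin{equation}
v_0(T,x_3)\le B(T)+\frac{R(T)}{x_2-x_3}\le(1-c)b.\label{margin}
\end{equation}
This proves the lemma.\eop

\head{Proposition 5.3} Eq.(\ref{FDE}) with $e=0$ has a periodic solution $\gamma_*$, whose history lies in $X$ and whose period $T$ satisfies (\ref{T}). Suppose that $\gamma$ has its history in $X$ and solves (\ref{FDE}) with $|e(t)|\le\epsilon e^{-ct}$, $\epsilon\le1/(2\beta)$. Then for some $t_\infty$,
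\[
|t_\infty|+\sup_{t\ge0}e^{c_\mu t}|\gamma(t)-\gamma_*(t+t_\infty)|\le C_\mu\bigl(\|\gamma-\gamma_*\|+\epsilon\bigr).
\]

\head{Proof} For two solutions let $D=\sup|\gamma-\tilde\gamma|$ on $[0,\min(T_1,\tilde T_1)]$. Proposition 5.1 and Lemma 5.2 give
\[
D\le e^{C\log^6b}\bigl(e^{-cb}(\|\gamma-\tilde\gamma\|+D)+\sup|e-\tilde e|\bigr).
\]
Hence $D\le e^{-cb}\|\gamma-\tilde\gamma\|+C_\mu\sup|e-\tilde e|$ with a smaller $c$. By (\ref{T}), $T-\tilde T=o(1)$. Between these two times both slopes are less than $-1$, so $|T-\tilde T|\le D$. By (X1), shifting a history by $|T-\tilde T|$ changes it in norm by at most $2\beta^5D$. Therefore
\begin{align*}
\|\gamma(T+\cdot)-\tilde\gamma(\tilde T+\cdot)\|&\le e^{-\nu\ell}\|\gamma-\tilde\gamma\|+C\beta^5D\\
&\le(1-\nu\ell/2)\|\gamma-\tilde\gamma\|+C_\mu\sup|e-\tilde e|.
\end{align*}
For $e=0$, the return map is thus a contraction of $X$, and its fixed point gives $\gamma_*$. Now take $\tilde\gamma=\gamma_*$ and iterate. The distances of the histories at successive returns decay geometrically. So do $D$ and the deviations of the cycle lengths from the period. Summing these deviations gives $t_\infty$.\eop

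\section{Stability analysis 2 (Vlasov equation)}

We return to (\ref{model}). Let $\mathrm{dist}$ be a metric for the weak convergence of the measures $P(d\theta,I)G(I)dI$. We say that a solution $(P,g)$ is \emph{attracted} by a periodic solution $(P_*,g_*)$ if, for some $t_\infty$, the difference $g(t)-g_*(t+t_\infty)$ decays exponentially and $\mathrm{dist}(P(t),P_*(t+t_\infty))\to0$. The theorems are stated in the original units, with
\[
g_\mu=\sqrt{2g_Lc_1}\,(k^{-1}\log\mu)^{1/(2\alpha)}\sim2b/\tau.
\]

\head{Theorem 6.1} Assume (1) and (2) with $\alpha\ge1/2$. For every sufficiently large $\mu$, the Vlasov equation has an admissible periodic solution $(P_*,g_*)$ with the following properties.

\noindent(i) Its minimal period is
\[
T_\mu=\begin{cases}
\tau\log\bigl(1+\frac\kappa2m_\infty(1/\kappa)\bigr)+o(1)&(\alpha=1/2),\\[3pt]
\bigl(1-\frac1{2\alpha}\bigr)\tau\log\log\mu+\tau\log\bigl(\alpha\kappa^{1/(2\alpha)}\bigr)+o(1)&(\alpha>1/2).
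\end{cases}
\]
Moreover, $\min g_*\sim g_\mu$ and $\max g_*\sim e^{T_\mu/\tau}g_\mu$.

\noindent(ii) It attracts every solution with admissible $P(0)$ and $g(0)\ge C(\log\mu)^2$.

\noindent(iii) It is orbitally asymptotically stable among admissible states. More precisely, for each $t_0$ and $\epsilon>0$, every solution with an admissible initial state close enough to $(P_*(t_0),g_*(t_0))$ is attracted by it and satisfies
\[
|g(t)-g_*(t+t_0)|+\mathrm{dist}(P(t),P_*(t+t_0))<\epsilon\qquad(t\ge0).
\]

\medskip
Part (ii) means that one strong inhibitory pulse starts the rhythm, whatever admissible state the population was in.

\head{Proof} (i) Let $U_*$ be the function $U$ for $\gamma_*$. It is periodic in $t$. Define $P_*(t)$ by $z_j=z_1^j$, where $z_1$ is the image of $U_*(t,\lambda+i0)$ under the M\"obius map $u\mapsto e^{i\theta}$. In other words, $u$ has the Cauchy law with the complex parameter $U_*(t,\lambda+i0)$, which is a point mass when the parameter is real. The boundary value exists for almost every $\lambda$ at $t=0$, and then for all $t$ by the flow. A real M\"obius map acts on Cauchy laws through their parameter, so $P_*$ is transported by (\ref{ric}). By the mean value property, the inner integral in (\ref{general}) equals $U_*(t,\lambda)$. Thus $dS=f[\gamma_*]dt$, and we have a periodic solution.

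The asymptotic formulas follow from Proposition 4.2 and (\ref{scales}). By Lemma 2.1 (i), every period is at least $\log(\max\gamma_*/\min\gamma_*)=T+o(1)$. Hence $T$ is minimal.

(ii) Suppose $\gamma(0)\ge3\beta^2$. As long as $\gamma\ge\beta^2$, the neurons $\lambda\le\beta^4/4$ fire at most once, and the others deliver input $o(1)$ in unit time. So there is a first time $s+1$ at which $\gamma=\beta^2$. By Lemma 2.1 (i), $s\ge0$ and $\beta^2\le\gamma\le3\beta^2$ on $[s,s+1]$. Put $\hat\gamma(t)=\gamma(\max(t,s))$. Then $\hat\gamma\le C\mu\le e^{C\beta}$.

Apply Lemma 3.3 (i) from time $s$ with $h=1/2$, both to the flow in (\ref{general}) and to the function $U$ for $\hat\gamma$. If $|\lambda|\le\beta^4/16$, then $2\re v_s-\gamma\le-\beta^2/2$ on $[s,s+1]$, which gives an extra factor $e^{-c\beta^2}$. On the rest of $\Gamma_0$ the same factor comes from (\ref{wbound}), because $\alpha\ge1/2$. This factor absorbs all powers of $\mu$, and we obtain
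\[
|dS/dt-f[\hat\gamma]|\le e^{-c\beta^2}e^{-c(t-s)}\qquad(t\ge s+1).
\]
Until $\hat\gamma$ reaches $\gamma_0$, all poles are at least $\gamma_0^2/4$, so $f[\hat\gamma]=o(1)$ by (\ref{rate}). Hence $\hat\gamma$ decreases to $\gamma_0$ in finite time. Its history at that time is at least $\gamma_0$ and has total variation $O(\beta^2)$. By Lemma 2.1 (i) and (ii) it lies in $X$, and Proposition 5.3 gives the convergence of the conductance.

By Lemma 3.3 (i), (\ref{diff}) and Lemma 3.2, we also have $\Phi_{0,t}(u_0,\lambda)-U_*(t+t_\infty,\lambda)\to0$ for each $\lambda\in\Gamma_0$, uniformly in $u_0$. Thus the differences of the coefficients $z_j$ tend to zero on $\Gamma_0$. They are bounded holomorphic functions, so by Montel's theorem their boundary values tend to zero weakly. This proves the convergence of $P$.

(iii) Shift time so that $t_0=0$. Take solutions $(P^i,\gamma^i)$ whose admissible initial states converge to $(P_*(0),\gamma_*(0))$, and extend $\gamma^i$ by $\gamma_*$ to $t<0$. The $\gamma^i$ are uniformly bounded. For $t>0$,
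\[
e^i:=\frac{dS^i}{dt}-f[\gamma^i]=\frac1\pi\im\int_{\Gamma_0}w\int\Phi^i_{0,t}\,d\bigl(P^i_\lambda(0)-P_{*\lambda}(0)\bigr)\,d\lambda.
\]
For fixed $\lambda\in\Gamma_0$, the signed measures on the right tend to zero weakly. The functions $\Phi^i_{0,t}$ are bounded and equicontinuous on the circle for $t$ in compact subsets of $(0,\infty)$. With Lemma 3.3 (i) and dominated convergence, this gives $\sup_{t\ge h}e^{ct}|e^i(t)|\to0$ for some $c>0$ and each $h>0$.

Also $\limsup_iS^i(h)\to0$ as $h\to0$. Indeed, neurons with large $|\lambda|$ contribute little by Lemma 2.1 (iii). The others fire in $(0,h]$ only if they start near $\theta=\pi$, and $P_*(0)$ has no mass at $\pi$ because $\gamma_*$ has no jump. Hence $\int_0^\infty|e^i|\,dt\to0$. By (\ref{fLip}) and Gronwall's inequality, $\gamma^i\to\gamma_*$ uniformly on bounded intervals, and in $C^1$ on compact subsets of $(0,\infty)$.

Choose a return time of $\gamma_*$ larger than $1$, and the nearby time at which $\gamma^i$ decreases through $\gamma_0$. The histories of $\gamma^i$ at these times converge to that of $\gamma_*$. For large $i$ they satisfy (X2). They also satisfy (X1), because the bound on the variation is strict for $\gamma_*$. To check (X3), consider the neuron $x_4$ started at time $0$ from $\sup_{s<0}v_s(0,x_4)$. It dominates all $v_s(\cdot,x_4)$. Under $\gamma_*$ it does not fire and ends below $(1-c)b$, by (\ref{comp}) and (\ref{margin}). By continuity, under $\gamma^i$ it does not fire and ends below $b$.

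Proposition 5.3 now gives the attraction and $\sup_{t\ge0}|\gamma^i-\gamma_*|\to0$. The states $P^i(t)$ are close to $P_*(t)$ for bounded $t$ by continuity of the flow, and for large $t$ by the argument at the end of (ii).\eop

\section{Heavier tails}

We show that the exponent $1/2$ cannot be lowered. Admissibility is not needed in this section.

\head{Theorem 7.1} Assume (1) and (2) with $0<\alpha<1/2$. For each $\epsilon>0$ and all sufficiently large $\mu$, every solution satisfies
\[
(1-\epsilon)g_\mu\le\liminf_{t\to\infty}g(t)\le\limsup_{t\to\infty}g(t)\le(1+\epsilon)g_\mu.
\]

\medskip
In particular, $\max g/\min g\to1$ along any family of periodic solutions, stable or not.

\head{Proof} Fix $0<\delta\le1/10$. Constants in this proof may depend on $\delta$.

\step{Step 1: lower bound} Suppose $\gamma(t)<2b(1-\delta)$ at some $t\ge1$. Then $\gamma\le2b(1-\delta/2)$ on $[t-\delta/2,t]$. On this interval every neuron $\lambda\ge b^2(1-\delta/4)^2$ satisfies $\dot u\ge c(u^2+b^2)$, and therefore fires. This gives $\gamma(t)\ge e^{-1}M(b^2(1-\delta/4)^2)\ge e^{c\beta}$, a contradiction. Since $\delta$ is arbitrary, $\gamma\ge(2-o(1))b$ for $t\ge1$.

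\step{Step 2: a neuron that never fires} We may assume that $\gamma(s)\ge2b(1+\delta)$ for some $s\ge1$, since otherwise the upper bound holds. Define $x$ by $M(x)=3\delta b$. Then $x<b^2$ and $x\sim b^2$. Let $v$ solve (\ref{ric}) with $\lambda=x$ and $v(s)=b$. Put
\[
\Psi=\exp\int_s^t(\gamma-2v),\qquad F=\int_s^t\Psi,\qquad Y=F/\Psi,\qquad h=1/\log b.
\]
Then $\dot Y=(2v-\gamma)Y+1$. We claim that $v<b(1+\delta)$ and $Y<h$ for all $t\ge s$.

Suppose that one of these fails for the first time at $t'$. On $[s,s+\delta/4]$ we have $\gamma\ge b(2+\delta)$, $v\le b$ and $Y\le1/(\delta b)$. So $t'>s+\delta/4$. On $[s,t']$ we have $0<v\le2b$. From $d\gamma\ge-\gamma\,dt$ and $\gamma v=v^2+x-\dot v$, we get
\[
d\dot v\le\bigl((2v-\gamma-1)\dot v+5b^2\bigr)dt.
\]
Since $\dot v(s)\le0$, it follows that $\dot v\le5b^2Y$.

Assume first that $v(t')=b(1+\delta)$. Then $\dot v(t'-0)\ge0$ gives $\gamma(t'-0)\le b(2+\delta^2)$, and so $\gamma\le b(2+\delta/2)$ on $[t'-\delta/8,t')$. Wherever $v\ge b(1+\delta/2)$ in this interval,
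\[
\dot Y\ge1+\delta bY/2\ge\max\bigl(1,\ \delta\dot v/(10b)\bigr).
\]
Integrate from the later of $t'-\delta/8$ and the last time at which $v=b(1+\delta/2)$. We obtain $Y(t')\ge\min(\delta/8,\delta^2/20)>h$, a contradiction.

Therefore $Y(t')=h$, and $\dot Y(t'-0)\ge0$ gives
\begin{equation}
\gamma(t'-0)\le2b(1+\delta)+\log b.\label{upper}
\end{equation}
Let $J=[t'-2h,t']$. Let $\chi$ be the piecewise linear function that vanishes at the ends of $J$ and equals $1$ on $[t'-h,t'-1/b]$. Since $\dot F\ge F/h$, we have $F(t'-h)\le F(t')/e$. On $[t'-1/b,t']$, we have $\Psi\le C\Psi(t')=CF(t')/h$. Hence
\[
\int_J\Psi\chi^2\ge\frac12F(t'),\qquad\int_J\Psi\dot\chi^2\le\Bigl(\frac1{h^2}+\frac{Cb}h\Bigr)F(t').
\]
For $\phi=\chi\exp(-\int_s^tv)$ and $\rho(s)=1$, integration by parts gives
\[
\int_J\rho\,(\dot\phi^2-\lambda\phi^2)=\int_J\Psi\bigl(\dot\chi^2-(\lambda-x)\chi^2\bigr).
\]
This is negative for $\lambda\ge x':=x+Cb\log b$. By Sturm's theorem, every such neuron fires in the interior of $J$, whatever its phase is. Since $\alpha<1/2$, we have $\beta\log b=o(b)$, and (\ref{hazard}) gives $M(x')\sim M(x)$. With Step 1,
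\[
\gamma(t'-0)\ge e^{-2h}\bigl(\gamma(t'-2h)+M(x')\bigr)\ge(2+3\delta-o(1))b.
\]
This contradicts (\ref{upper}) and proves the claim.

\step{Step 3: upper bound} After a spike, a neuron $\lambda\le x$ stays below $v$. So these neurons fire at most once after $s$, and their total input after some time $s'$ is at most $1$. Suppose $\gamma\ge2b(1+\delta)$ on $[s_1,t]$ with $s_1>s'$. There the neurons $x<\lambda\le b^2(1+\delta)^2$ fire at most once, and those with larger $\lambda$ deliver input $o(1)$ in unit time. Hence
\[
\gamma(t)\le e^{-(t-s_1)}\gamma(s_1-0)+3\delta b+O(1).
\]
This shows first that $\gamma$ falls below $2b(1+\delta)$ at some time after $s'$. Each later excursion above this level starts from $\gamma(s_1-0)\le2b(1+\delta)$. Thus $\limsup\gamma\le(2+6\delta)b$, which proves the theorem.\eop

\section{Examples}

\head{Corollary 8.1} Assume (1), and let $T_0>0$ and $\eta\in\mathbf R$. There is a density $G$ of arbitrarily small variance that is even and unimodal around $\eta$, is meromorphic on $\mathbf C$ without real poles, and has the following property. The conclusions of Theorem 6.1 hold, and $T_\mu\to T_0$ as $\mu\to\infty$.

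\head{Proof} Let $G_k$ be the probability density proportional to the reciprocal of
\[
\cosh\bigl(k\sqrt{I-\eta}\bigr)+\cos\bigl(k\sqrt{I-\eta}\bigr)=2\sum_{j=0}^\infty\frac{k^{4j}(I-\eta)^{2j}}{(4j)!}.
\]
It is even, unimodal and meromorphic, and its poles lie on $\re I=\eta$. It satisfies (2) with $\alpha=1/2$, and its variance is a constant times $k^{-4}$. By Lemma 4.1, the function $\kappa\mapsto\kappa\,m_\infty(1/\kappa)$ is continuous and takes every positive value. So we can choose $k$ for which the limit in Theorem 6.1 (i) is $T_0$. For $k'>k$ and $0<\epsilon<1$, the density $(1-\epsilon)G_{k'}+\epsilon G_k$ satisfies (2) with the same $k$ and $\alpha$. Its variance is small when $k'$ is large and $\epsilon$ is small.\eop

Take the parameter values of \cite{KAC}, namely $\tau=5$ ms, $g_L=0.1$, $c_1=2/7$, $c_2=-23/7$ and $\eta=2$, and let $T_0=25$ ms. Then all the hypotheses of \cite[Theorem 6.3]{KAC} are satisfied, and the frequency of the stable oscillation tends to 40 Hz.

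A Gaussian density with standard deviation $d$ satisfies (2) with $\alpha=2$ and $k=1/(2d^2)$. For every mean and every $d>0$, Theorem 6.1 gives
\[
T_\mu=\frac{3\tau}4\log\log\mu+\tau\log\frac{2^{5/4}}{\tau\sqrt{g_Lc_1d}}+o(1).
\]
This growth is very slow. With the same parameters and $d=0.05$, the two explicit terms stay within the gamma band for $10\le\mu\le10^{100}$. This is only an evaluation of the formula, since the error term is not estimated at a given $\mu$.

\section{Discussion}

Several ingredients of the rhythm are familiar. Periods given by the synaptic decay time multiplied by a logarithm appear in Chow et al.\ \cite{CWRK}. The erasure of initial phases of theta neurons by a strong inhibitory pulse was analyzed by B\"orgers and Kopell \cite{BK}. The selection of the most excited cells by feedback inhibition in each gamma cycle was proposed by de Almeida, Idiart and Lisman \cite{AIL}. On the mathematical side, the Cauchy laws and the deformation of contours come from \cite{OA,MPR}, and periodic Riccati equations are used to compute periodic states in \cite{LO}. Periodic solutions of a stochastic mean field model were obtained rigorously near a Hopf point in \cite{CTV}. Here the oscillation is constructed, with its stability, far from any bifurcation and without noise or a finite dimensional closure.

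The two theorems locate the boundary for the claim that dense inhibition suppresses the rhythm. Within the class (2), it holds for $\alpha<1/2$, in the sense that the relative amplitude of every solution vanishes. It fails for $\alpha\ge1/2$, however small or large the variance is. The reason is that a steep tail recruits neurons at the rate $\beta$, and the conductance must rise by an amount of the same order to stop the recruitment.

The results have limits. The oscillation of Theorem 6.1 is sparse: the mean number of spikes per neuron in one period is of order $(\log\mu)/\mu$. The limit $\mu\to\infty$ is taken in the Vlasov equation, so finite networks are not covered, and we give no explicit value of $\mu$ beyond which the theorems apply. Stability is proved only among admissible states. Finally, Theorem 7.1 does not exclude oscillations whose relative amplitude tends to zero.

\end{document}
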